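\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\NC}{\mathsf{NC}^1}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Size-Independent Sample Complexity and Circuit Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which functions a ReLU network can learn when its capacity is controlled by norm alone. The size-independent bounds of \cite{GRS,Sel} scale with the product of the Frobenius norms of the layers. We show that whenever this product is polynomial, the network agrees outside its margin with a Boolean formula of polynomial size, whatever its depth and width. Hence overparametrized networks trained to optimality with weight decay can learn only functions in $\NC$, distribution-free, from polynomially many samples. We also identify a circuit parameter which determines their sample complexity on every data distribution, up to a $\log\log$ factor in the exponent.
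\end{abstract}

\section{Introduction}

A standard explanation for the generalization of overparametrized networks is that small weights can take the place of few weights \cite{Bar}. Such an explanation has two parts. One must show that networks of small norm generalize, and one must know which targets admit a network of small norm.

Much is known about the first part when the norm is the product $P_F$ of the Frobenius norms of the layers, which is the quantity that weight decay minimizes. For depth $D$ and inputs of norm $B$, the Rademacher complexity on $n$ points is $O(2^DBP_F/\sqrt n)$ by \cite{NTS}. Golowich, Rakhlin and Shamir \cite{GRS} replaced $2^D$ by $\sqrt D$. Sellke \cite{Sel} used operator norms to replace $\sqrt D$ by a factor that is often constant. So a target is learnable from few samples once some network, of any width and nearly any depth, computes it with small $P_F$.

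Less is known about the second part. Networks of polynomial \emph{size} compute everything that polynomial-size circuits do. The usual simulation makes $P_F$ exponential in the depth, but this concerns one choice of weights, and a much larger network might do better. Parkinson et al.\ \cite{POWSS} showed that under weight decay, depth three learns targets that depth two cannot. Sufficient conditions involving compositional structure are given in \cite{HFRP}. Constant-depth networks are related to threshold circuits in \cite{VS}, and sampling arguments \cite{BK,Sha} compress norm-bounded networks to small size while keeping their depth. To our knowledge, no earlier result characterizes the learnable targets when depth is unrestricted.

We show that the answer is governed by parallel time. A network on $d$ bits, of any depth and width, can be evaluated outside its margin by a Boolean circuit of fan-in two and depth $O(\log(d+P_F))$. The bounds above are therefore polynomial only for targets in $\NC$. The restriction applies to weight decay itself, so no sharper analysis can remove it. Other regularizers behave differently: the all-layer margin \cite{WCM} and a weighted norm on residual networks \cite{Jac} are both controlled by circuit size.

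The proof has two steps. First, after $O(\log(d+P_F))$ layers the hidden state takes only polynomially many distinguishable values, so the remaining layers form a lookup table. This combines two effects. Layers far from rank one contract, as exploited in \cite{Sel}, while layers close to rank one transmit essentially a single number, as exploited in \cite{GRS}. Second, we evaluate the initial layers. Doing so one layer at a time would cost logarithmic depth for each. We instead pass digits between layers as soon as they are known, so that each layer adds only a constant delay.

Several ingredients are borrowed. Processing leading digits first is the idea of on-line arithmetic \cite{TE}, and we represent a number by noisy residues of its doublings as in phase estimation \cite{Kit}. Wide layers are handled by multilevel Monte Carlo \cite{Gil}, which Jacot \cite{Jac} used to bound the circuit size of averages. The covering argument follows dimension bounds for attractors \cite{DO}, and the passage from norms to sample complexity follows \cite{POWSS}.

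\subsection{Problem Formulation and Main Results}

Logarithms are in base $2$, and $c$, $C$ and all implicit constants are absolute. Inputs lie in $\cX=\{\pm1\}^d$ with $d\ge2$. A network $N$ of depth $D$ is given by
\[
z_1(x)=W_1x+b_1,\qquad z_{t+1}(x)=W_{t+1}\sigma(z_t(x))+b_{t+1},\qquad N(x)=z_D(x)\in\R,
\]
where $\sigma(u)=\max(u,0)$ acts coordinate-wise. We set $P_F(N)=\prod_{t=1}^D\|W_t\|_F$. Widths and biases are unrestricted, so the bias-free networks of \cite{GRS,Sel} are included.

\emph{Boolean circuits} use constants, NOT gates, and AND and OR gates of fan-in two. A circuit of depth $T$ unfolds into a formula with at most $2^T$ leaves. The class $\NC$ consists of the families of functions with circuits of depth $O(\log d)$, or equivalently with formulas of polynomial size. Complexity classes are non-uniform throughout.

\begin{theorem}\label{thm:main}
Let $N$ be a network of any depth and widths, and let $M\ge\max(16,d,P_F(N))$. There is a Boolean formula of depth at most $C\log M$, and so with at most $M^C$ leaves, that outputs $\sign N(x)$ at every $x\in\cX$ with $|N(x)|\ge1$. This remains true if each neuron has its own arbitrary $1$-Lipschitz activation.
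\end{theorem}

The depth is optimal up to the constant. Indeed every function $\cX\to\{\pm1\}$ has a network with $P_F\le2^d\sqrt d$ (see Section~\ref{sec:learning}), and most such functions require depth $\Omega(d)$. Real inputs of the form $\sum_{s\le p}\pm2^{-s}$ are also covered, with $dp$ in place of $d$, since decoding them is a linear contraction that can be absorbed into $W_1$.

A nearly exact converse needs a finer parameter than depth. A \emph{threshold circuit} is arranged in layers, starting with the bits $(1+x_i)/2$. Each later node is a gate $1\{\sum_hw_hh\ge\theta\}$, where $h$ ranges over the previous layer, $w_h\in\{0,\pm1\}$ and $\theta\in\Z$. The last layer is a single gate, whose value we read as a sign. We assume every node lies on a path from an input to the output, as other nodes can be deleted.

Label the nodes within each layer by distinct integers $\iota\ge2$. The \emph{index} of the circuit is
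\begin{equation}\label{eq:index}
I=\min_{\iota}\ \max_{\text{input--output paths }\pi}\ \prod_{g\in\pi}\iota(g).
\end{equation}
Thus $\log I$ is roughly the number of bits needed to name all nodes on a path. Threshold circuits of constant depth and polynomial size, which define the class $\TC$, have polynomial index. A Boolean circuit of depth $T\ge1$ unfolds into a threshold circuit of index at most $d\,2^{O(T^2)}$.

\begin{theorem}\label{thm:index}
\emph{(a)} A threshold circuit with index $I$ and $T$ layers of gates is computed exactly by a ReLU network of depth $T+1$, with hidden widths at most $2I$ and $P_F\le I^3$.

\emph{(b)} Let $N$ be a ReLU network of depth $D$, let $M\ge\max(16,d,P_F(N))$, and let $\nu$ be a distribution on $\cX$. There is a threshold circuit of index at most
\[
M^C(\log M)^{C\min(D,\log M)}\le M^{O(\log\log M)}
\]
that outputs $\sign N(x)$ on $\{|N|\ge1\}$, apart from a set of $\nu$-measure at most $1/M$.
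\end{theorem}

We now turn to learning. Let $\ell(u)=\min(1,\max(1-u,0))$ be the ramp loss. Given a distribution on $\cX\times\{\pm1\}$, the risk of $N$ is $L(N)=\E[\ell(yN(x))]$. Fix an architecture, meaning a depth and a list of widths, and fix $n$ training examples. A \emph{weight decay solution with budget $\Lambda$} minimizes the training loss subject to $\sum_t\|W_t\|_F^2\le\Lambda$, and has least $\sum_t\|W_t\|_F^2$ among such minimizers.\footnote{Solutions exist by compactness. With bounded weights, each hidden bias in turn can be clipped to a bounded range and any resulting constant absorbed into the next layer. The output bias can be clipped without changing the loss.} This includes every minimizer of the training loss plus $\lambda\sum_t\|W_t\|_F^2$ for $\lambda>0$, and every minimum-norm network with zero training loss.

\begin{theorem}\label{thm:learning}
Fix a distribution on $\cX\times\{\pm1\}$ and $\delta\in(0,1/2)$.

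\emph{(a)} Let $N$ be a weight decay solution for any $n$ examples and any budget, in an architecture with $D\ge2$ and hidden widths at least $n$. Put $M=16nd/\delta$. Then classification error at most $L(N)+\delta$ is achieved by a formula of depth $O(\log M)$, and also by a threshold circuit of index $M^{O(\log\log M)}$.

\emph{(b)} Suppose a threshold circuit with index $I$ and $T$ layers of gates has classification error $e$. Take any architecture with $D>T$ and hidden widths at least $2I$, and $n\ge(dI/\delta)^C$ independent examples. With probability at least $1-\delta$, every weight decay solution with budget $DI^{6/D}$ has $L(N)\le e+\delta$.
\end{theorem}

For $f:\cX\to\{\pm1\}$, let $T(f)$ be $\log d$ plus the least depth of a Boolean circuit for $f$. Let $n(f)$ be the least $n$ with the following property. For every input distribution, there are a budget and an architecture as in part (a) such that, with probability at least $1/2$ over $n$ examples labeled by $f$, every weight decay solution has risk at most $1/4$.

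\begin{corollary}\label{cor:classes}
For every $f$ we have
\[
c\,T(f)\le\log\big(d\cdot n(f)\big)\le C\,T(f)^2.
\]
Moreover $n(f)$ is polynomial in $d$ for every family in $\TC$, and only for families in $\NC$.
\end{corollary}

In particular, $n(f)$ is quasi-polynomial exactly when $f$ has circuits of polylogarithmic depth. Suppose, as is commonly conjectured, that some function with polynomial-size circuits requires depth $d^{\Omega(1)}$. Then overparametrized weight decay needs $\exp(d^{\Omega(1)})$ samples for it at every depth, while fitting a network of polynomial size needs only polynomially many. This last consequence is conditional, and by the corollary any unconditional superpolynomial version would separate $\TC$ from polynomial-size circuits.

\section{Main Argument}

Theorem~\ref{thm:main} will follow from a statement about nested averages. Let $\cV_0$ consist of the functions $x\mapsto x_i/4$. Let $\cV_{k+1}$ consist of all finite convex combinations of functions $\varphi\circ v$, where $v\in\cV_k$ and $\varphi:\R\to\R$ is $1$-Lipschitz with $\varphi(0)=0$. Both $\varphi$ and $v$ may vary from term to term. All these functions take values in $[-1/4,1/4]$.

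\begin{theorem}\label{thm:nested}
Let $v\in\cV_k$, $\theta\in\R$ and $j\in\Z_{\ge0}$. There is a Boolean circuit of depth $O(k+j+\log d)$ that outputs $\sign(v(x)-\theta)$ whenever $|v(x)-\theta|\ge2^{-j}$.
\end{theorem}

The point is that $k$ and $j$ are added, not multiplied. We use the standard fact that $m$ integers of $b$ bits can be summed in depth $O(\log(2mb))$; see \cite[Chapter 1]{Vol}.

\begin{proof}
For $u\in\R/\Z$, write $\ang u$ for its representative in $[-1/2,1/2)$. A \emph{$j$-reading} of a function $v:\cX\to[-1/4,1/4]$ is a random Boolean circuit whose six output bits encode a point $r$ of $G=\frac1{64}\Z/\Z$. Its law does not depend on $x$. We require that for each $x$, with probability at least $3/4$ it is \emph{correct}, meaning
\[
|\ang{r-2^jv(x)}|\le1/16.
\]
Say $v$ has \emph{delay} $\tau\ge0$ if for every $j\ge0$ it has a $j$-reading whose depth is always at most $\tau+Kj$. The absolute constant $K$ is specified in Step 2. Functions in $\cV_0$ depend on one bit, so they have delay $O(1)$. We will show that activations and convex combinations each add $O(1)$ to the delay.

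\medskip\noindent\emph{Step 1: amplification.}
Given three independent copies of a reading, select an output minimizing the sum of its circular distances to the other two. This takes constant depth. Suppose two outputs $a,b$ are correct and the third is selected. Then the third is at least as close to each of $a,b$ as they are to each other. Their distance is at most $1/8$, so it lies on the short arc between them and is also correct.

Thus the failure probability drops from $p$ to at most $3p^2$. After $s$ rounds it is at most $(3/4)^{2^s}$. In particular, failure probability $4^{-m}/8$ costs additional depth $O(m+1)$.

\medskip\noindent\emph{Step 2: reconstruction.}
Suppose $v$ has delay $\tau$, and fix $x$ and an integer $J\ge0$. For $0\le i\le J$ let $r_i$ be independent $i$-readings, amplified to fail with probability at most $4^{i-J}/8$. Set $r_{-1}=0$ and
\[
\Delta_i=\ang{r_i-2r_{i-1}},\qquad Z=\sum_{i=0}^J2^{-i}\Delta_i.
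\]
Let $e_i=\ang{r_i-2^iv}$. If $r_0,\dots,r_i$ are correct, then $\Delta_0=v+e_0$ and $\Delta_s=e_s-2e_{s-1}$ for $1\le s\le i$, because these numbers lie in $(-1/2,1/2)$. The partial sum through $i$ then equals $v+2^{-i}e_i$. A union bound gives
\begin{equation}\label{eq:whp}
\bbP\big[|Z-v|>2^{-J}/16\big]\le1/6.
\end{equation}
If the first incorrect reading is $r_i$, then $|Z-v|\le2^{1-i}$, since $|\Delta_s|\le1/2$ for all $s$. Hence
\begin{equation}\label{eq:mean}
\E|Z-v|\le\frac{2^{-J}}{16}+\sum_{i=0}^J\frac{4^{i-J}}8\,2^{1-i}\le2^{-J}.
\end{equation}

The circuits built in Steps 3 and 4 have the following property, for an absolute constant $K$ that depends only on those constructions:
\begin{equation}\label{eq:timing}
\text{every path from an unamplified $i$-reading to the output has length at most }K(J-i+1).
\end{equation}
Paths from newly added constants have length at most $K(J+1)$. We use this same $K$ in the definition of delay. The total depth of such a circuit is then at most
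\begin{equation}\label{eq:depth}
\max_{0\le i\le J}\big(\tau+Ki+K(J-i+1)\big)=\tau+K(J+1).
\end{equation}

\medskip\noindent\emph{Step 3: activations.}
Any Boolean function $F$ of $(r_0,\dots,r_J)$ has a circuit satisfying \eqref{eq:timing}. To see this, expand on the last argument,
\[
F(r_0,\dots,r_J)=\bigvee_{a\in G}\big([r_J=a]\wedge F(r_0,\dots,r_{J-1},a)\big),
\]
and recurse. Each level has constant depth, so $r_i$ enters at distance $O(J-i+1)$ from the output. Its amplification adds another $O(J-i+1)$.

Take $J=j+1$ and output the point of $G$ nearest to $2^j\varphi(Z)$ modulo $1$. By \eqref{eq:whp}, with probability at least $5/6$ this is within $1/32+1/128$ of $2^j\varphi(v)$ modulo $1$. So by \eqref{eq:depth}, $\varphi\circ v$ has delay $\tau+2K$.

\medskip\noindent\emph{Step 4: convex combinations.}
Let $v=\sum_ap_av_a$, where each $v_a$ has delay $\tau$, and take $J=j+8$. Draw $a$ from $p$ and form $\Delta_0,\dots,\Delta_J$ for $v_a$. The draw is part of the choice of random circuit, so it costs no depth. Let $\bar\Delta_i$ be the mean of $8^{J-i}$ independent copies of $\Delta_i$, each with its own draw of $a$. Do this independently for each $i$, and put $\bar Z=\sum_i2^{-i}\bar\Delta_i$. By \eqref{eq:mean} and linearity, $|\E\bar Z-v|\le2^{-J}$. Also
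\[
\operatorname{Var}(\bar Z)\le\frac14\sum_{i=0}^J4^{-i}8^{i-J}\le4^{-J}.
\]
Therefore $\E|\bar Z-v|\le2^{1-J}$. By Markov's inequality, $|2^j\bar Z-2^jv|\le1/32$ with probability at least $3/4$.

It remains to compute $2^j\bar Z$ modulo $1$ to within $1/32$, subject to \eqref{eq:timing}. Write
\[
2^j\bar Z=\sum_{m=0}^JY_m,\qquad Y_m=2^{m-8}\bar\Delta_{J-m}.
\]
The number $Y_m$ is a multiple of $2^{-2m-14}$. It is obtained by summing $8^m$ bounded integers and shifting the binary point, which takes depth $O(m+1)$. Let group $g\ge0$ consist of the $Y_m$ with $2^g\le m+1<2^{g+1}$. Process the groups in decreasing order of $g$. At stage $g$, add the group to a running total modulo $1$, and round to the nearest multiple of $2^{-g}/64$.

The final total lies in $G$, and the rounding errors sum to at most $1/64$. Stage $g$ adds at most $2^g+1$ numbers of $O(2^g)$ bits, so it has depth $O(g+1)$. A term $Y_m$ of group $g$ passes only through stages $g,g-1,\dots,0$, whose total depth is $O((g+1)^2)=O(m+1)$. Since $Y_m$ uses only $(J-m)$-readings and $(J-m-1)$-readings, \eqref{eq:timing} holds. Thus $v$ has delay $\tau+9K$.

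\medskip\noindent\emph{Step 5: conclusion.}
By induction every $v\in\cV_k$ has delay $O(k+1)$. Apply the expansion of Step 3 with $J=j$ to $\sign(Z-\theta)$. By \eqref{eq:whp}, this gives a random circuit of depth $O(k+j+1)$ that is right with probability at least $5/6$ at each $x$ with $|v(x)-\theta|\ge2^{-j}$. After $O(\log d)$ rounds of majority-of-three, the failure probability is below $2^{-d}$. By a union bound, some realization is right at all such $x$.
\end{proof}

\subsection{Removing the Dependence on Depth}\label{subsec:truncate}

Let $N$ and $M$ be as in Theorem~\ref{thm:main}, and put $\cX_\pm=\{x\in\cX:\pm N(x)\ge1\}$. We may assume both sets are nonempty, as otherwise a constant circuit suffices. Rescale the layers so that
\begin{equation}\label{eq:normal}
\|W_t\|_F=1\ \text{ for all }t,\qquad z_1(x)=W_1x/\sqrt d+b_1,\qquad N=\sqrt d\,P_F\cdot z_D,
\end{equation}
where $P_F$ is the original product. This replaces an activation $\sigma$ by $u\mapsto\sigma(su)/s$ for some $s>0$, which preserves both ReLU and the $1$-Lipschitz property. With $\gamma=M^{-2}$, we have $\pm z_D\ge\gamma$ on $\cX_\pm$.

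\begin{lemma}\label{lem:truncate}
There are $k\le\min(D,C\log M)$, sets $A,B$ of size at most $M^C$, and affine functions $(\psi_{ab})_{a\in A,b\in B}$ with unit gradients, such that
\[
\pm\max_{a\in A}\min_{b\in B}\psi_{ab}(z_k(x))\ge\gamma/2\qquad\text{for all }x\in\cX_\pm.
\]
\end{lemma}

\begin{proof}
Let $\|W\|_F=1$, with top singular values $s_1\ge s_2\ge0$ and top right singular vector $u$. Then $s_1^2+s_2^2\le1$ and $s_2^2\le1/2$. Split a set of diameter $r$ in two at the midpoint of the range of $y\mapsto u^\top y$. For $y,y'$ in the same half,
\[
\|W(y-y')\|^2\le\Big(\frac{s_1^2}4+s_2^2\Big)r^2\le\frac{1+3s_2^2}4\,r^2\le\frac58r^2.
\]
Biases and activations do not increase diameters. By induction, $\cX$ can be partitioned into at most $2^t$ cells whose images under $z_t$ have diameter at most $2(5/8)^{t/2}$.

Let $k_0=O(\log M)$ be the least $t$ for which this is at most $\gamma/2$. If $D\le k_0$, take $k=D$ and the single function $\psi(z)=z$. Otherwise take $k=k_0$. Form $A$ by choosing one value $z_k(x)$ with $x\in\cX_+$ from each cell that meets $\cX_+$, and form $B$ likewise from $\cX_-$. The map from $z_k$ to $z_D$ is $1$-Lipschitz, so $\|a-b\|\ge2\gamma$ for $a\in A$ and $b\in B$. Define
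\[
\psi_{ab}(z)=\frac{(a-b)^\top}{\|a-b\|}\Big(z-\frac{a+b}2\Big),
\]
so that $\psi_{ab}(a)\ge\gamma$ and $\psi_{ab}(b)\le-\gamma$. If $x\in\cX_+$, then $z_k(x)$ is within $\gamma/2$ of some $a$, and $\psi_{ab}(z_k(x))\ge\gamma/2$ for every $b$. If $x\in\cX_-$, then $z_k(x)$ is within $\gamma/2$ of some $b$, and $\psi_{ab}(z_k(x))\le-\gamma/2$ for every $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We rescale neurons by their incoming path weight, as in \cite{NTS,BK}. Let $\omega_0=d^{-1/2}(1,\dots,1)$ and $\omega_t=|W_t|\omega_{t-1}$, with absolute values taken entrywise. Then $\|\omega_t\|\le1$ by \eqref{eq:normal}. We claim that
\begin{equation}\label{eq:envelope}
z_{t,i}(x)-z_{t,i}(0)=4\omega_{t,i}\,v_{t,i}(x)\qquad\text{for some }v_{t,i}\in\cV_t.
\end{equation}
This is immediate for $t=1$. Given \eqref{eq:envelope} at layer $t$, we can write $\sigma(z_{t,j}(x))-\sigma(z_{t,j}(0))=4\omega_{t,j}\varphi_j(v_{t,j}(x))$, with $\varphi_j$ being $1$-Lipschitz and vanishing at $0$. The weights $|(W_{t+1})_{ij}|\,\omega_{t,j}$ sum over $j$ to $\omega_{t+1,i}$, and signs can be absorbed into $\varphi_j$. This proves \eqref{eq:envelope} at layer $t+1$, where we take $v_{t+1,i}=0$ if $\omega_{t+1,i}=0$.

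For a unit vector $u$ we have $\sum_i|u_i|\omega_{k,i}\le1$. So each $\psi_{ab}\circ z_k$ from Lemma~\ref{lem:truncate} equals a constant plus $4v$ for some $v\in\cV_{k+1}$. By Theorem~\ref{thm:nested}, a circuit of depth $O(\log M)$ finds its sign whenever its absolute value is at least $\gamma/2$. Take the AND of these circuits over $b$ and then the OR over $a$. This adds depth $O(\log M)$, and the result is right on $\cX_+\cup\cX_-$ by the lemma.
\end{proof}

We note a by-product for the path norm $Q=|W_D|\cdots|W_1|\mathbf 1$. Without rescaling, the proof of \eqref{eq:envelope} gives $N-N(0)=4Qv$ with $v\in\cV_D$, so Theorem~\ref{thm:nested} yields depth $O(D+\log(d+Q))$. Conversely, writing AND as $\sigma(a+b-1)$ turns a formula of depth $T$ into a network with $D\le T+1$ and $Q\le2^T$. Hence the least value of $d\,2^DQ$ over networks computing a nonconstant $f$ with margin $1$ is $2^{\Theta(T(f))}$. The quantity $2^DQ$ in the $\ell_1$ bounds of \cite{NTS} is thus determined by circuit depth up to polynomial factors.

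\section{Comparison with Threshold Circuits}

\begin{proof}[Proof of Theorem~\ref{thm:index}(a)]
Fix a labeling attaining \eqref{eq:index}. Set $\alpha(h)=1$ for inputs, and $\alpha(g)=\iota(g)\max_{h\to g}\alpha(h)\iota(h)$ for gates. At the output, $\alpha\le I^2$. Represent a gate $g=1\{s\ge\theta\}$ by two neurons, using the identity
\[
\frac g{\alpha(g)}=\sigma\Big(\frac{s-\theta+1}{\alpha(g)}\Big)-\sigma\Big(\frac{s-\theta}{\alpha(g)}\Big)\qquad(s\in\Z).
\]
A wire $h\to g$ contributes at most four weights, each of size at most $\alpha(h)/\alpha(g)\le1/(\iota(g)\iota(h))$. So each of the first $T$ matrices has squared Frobenius norm at most $4(\sum_{i\ge2}i^{-2})^2\le2$. The last matrix, which produces $2g-1$, has norm at most $2\sqrt2I^2$. Since $I\ge2^{T+1}\ge4$, we get $P_F\le2I^{5/2}\le I^3$. All labels are at most $I$, which bounds the widths.
\end{proof}

For the other direction, the independent copies used in Theorem~\ref{thm:nested} would create too many gates. We instead share each sample among all neurons of the next layer. The Frobenius norm allows this through column sampling \cite{DKM}, which is also used for networks in \cite{Sha}. We need the fact that sums of $m$ numbers of $b$ bits, products of two such numbers, and comparisons have threshold circuits of constant depth and size $(mb)^{O(1)}$ \cite{CSV}.

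\begin{proof}[Proof of Theorem~\ref{thm:index}(b)]
We keep the normalization of Subsection~\ref{subsec:truncate}, and take $k$ and $\psi_{ab}$ from Lemma~\ref{lem:truncate}.

\medskip\noindent\emph{Step 1: sampling.}
For $1\le t<k$, let $p_t(q)$ be the squared norm of column $q$ of $W_{t+1}$, so that $p_t$ is a probability vector. For $1\le i\le j$, let $S_t^{ij}$ be the mean of $16^{j-i}$ matrices $e_qe_q^\top/p_t(q)$ with $q\sim p_t$. All draws are independent. For any fixed vector $y$, the estimator $W_{t+1}S_t^{ij}y$ of $W_{t+1}y$ is unbiased, and a single draw has second moment at most $\|y\|^2$. Therefore
\begin{equation}\label{eq:columns}
\E\|W_{t+1}S_t^{ij}y-W_{t+1}y\|^2\le16^{i-j}\|y\|^2.
\end{equation}
Define approximations by $z_t^0=z_t(0)$, by $z_1^j=z_1$ for $j\ge1$, and by
\begin{equation}\label{eq:multilevel}
z_{t+1}^j=z_{t+1}(0)+\sum_{i=1}^jW_{t+1}S_t^{ij}\big(\sigma(z_t^i)-\sigma(z_t^{i-1})\big).
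\end{equation}
We claim that $(\E\|z_t^j(x)-z_t(x)\|^2)^{1/2}\le7^t2^{-j}$ for each $x$. This is clear if $j=0$ or $t=1$. Without the matrices $S_t^{ij}$, the right side of \eqref{eq:multilevel} would telescope to $W_{t+1}\sigma(z_t^j)+b_{t+1}$. By \eqref{eq:columns} and the triangle inequality, the error at layer $t+1$ is therefore at most
\[
7^t2^{-j}+\sum_{i=1}^j4^{i-j}\cdot7^t\big(2^{-i}+2^{1-i}\big)\le7^{t+1}2^{-j}.
\]
Choose $J=O(\log M)$ with $7^k2^{-J}\le\gamma/(16M)$, and apply Markov's inequality twice. With probability at least $3/4$, we have $\|z_k^J-z_k\|\le\gamma/4$ outside a set of $\nu$-measure at most $1/M$.

\medskip\noindent\emph{Step 2: finite precision.}
For $1\le i\le j\le J$ and each draw $q$ in $S_t^{ij}$, create a \emph{unit} of type $(t,i,j)$ holding
\[
\big(\sigma(z_{t,q}^i)-\sigma(z_{t,q}^{i-1})\big)\big/\sqrt{p_t(q)}=\sigma(\beta+s)-\sigma(\beta+s').
\]
Here $\beta$ is a constant. If $t=1$, then $s,s'$ are linear in $x$. If $t>1$, they are linear in the units of types $(t-1,i',j')$ with $j'\in\{i-1,i\}$. In that case the coefficient of a unit with draw $q'$ has size at most $|(W_t)_{qq'}|/\sqrt{p_t(q)p_{t-1}(q')}$. Averaging over $q$ shows that its second moment is at most $1$, and the same holds for the coefficients when $t=1$. There are $M^{O(1)}$ coefficients, so with probability at least $3/4$ all have size at most $M^{O(1)}$. Fix draws for which this event and that of Step 1 both hold.

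Each test $\psi_{ab}(z_k^J)$ is affine in the units of types $(k-1,i,J)$, or in $x$ if $k=1$, with linear coefficients of size at most $1$. All units and all linear parts are bounded by some $H=M^{O(k)}$. Clipping each $\beta$ to $[-H,H]$ changes no unit. A test whose constant term exceeds $H$ in size has fixed sign and can be replaced by a constant. Rounding errors grow by a factor $M^{O(1)}$ per layer. So fixed-point arithmetic with $O(\log^2M)$ bits evaluates the remaining tests to within $\gamma/8$. By Lemma~\ref{lem:truncate}, the OR over $a$ of the AND over $b$ of their signs is right on $\cX_+\cup\cX_-$, outside the exceptional set.

\medskip\noindent\emph{Step 3: the index.}
Build the circuit in stages $t=1,\dots,k-1$, followed by a final stage for the tests and their combination. Each stage has $O(1)$ layers. The inputs, the first stage and the final stage have $M^{O(1)}$ nodes, so together they contribute $M^{O(1)}$ to \eqref{eq:index}.

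For $1<t<k$, compute a unit of type $(t,i,j)$ as follows. For each type $(t-1,i',j')$ on which it depends, one block forms the weighted sum of the units of that type. This block has size $(2^{j'-i'}\log M)^{O(1)}$, and we give its gates \emph{rank} $(j-i)+(j'-i')$. A further block of size $(\log M)^{O(1)}$ combines these at most $2J$ sums into the value of the unit, and we give its gates rank $j-i$. Pad all blocks to a common constant depth. In each layer, at most $(2^\rho\log M)^{O(1)}$ gates have rank at most $\rho$. Labeling in order of rank therefore gives each gate of rank $\rho$ a label at most $(2^\rho\log M)^{O(1)}$.

An input--output path passes through one unit in each stage, of types $(t,i_t,j_t)$ with $j_{t-1}\le i_t$. Consequently $\sum_t(j_t-i_t)\le J$, and the ranks along the path sum to $O(J)$. The product of its labels is at most $M^{O(1)}2^{O(J)}(\log M)^{O(k)}$, which is the stated bound.
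\end{proof}

\section{Application to Weight Decay}\label{sec:learning}

We use two elementary facts. First, $\sum_t\|W_t\|_F^2\ge DP_F^{2/D}$ by AM--GM, and equality can be arranged by rescaling the layers without changing the function. Second, a network can be deepened without changing $P_F$ or its values on $\cX$. One adds a constant to make the output positive, passes it through neurons of weight $1$, and subtracts the constant.

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
(a) Let $x^1,\dots,x^m$ be the distinct training inputs, and let $\hat y_i$ be a most frequent label at $x^i$. The network
\[
N_0(x)=\sum_{i=1}^m\hat y_i\,\sigma\big(x^\top x^i-d+1\big)
\]
satisfies $N_0(x^i)=\hat y_i$, so it minimizes the training loss among all functions. It has $P_F=m\sqrt d$ and fits in the given architecture. After balancing its layers, its squared norm is at most $D(n\sqrt d)^{2/D}$. The solution $N$ cannot have larger squared norm, since $N_0$ would then be within budget and preferred to it. Hence $P_F(N)\le n\sqrt d$.

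Apply Theorems~\ref{thm:main} and~\ref{thm:index}(b) to $2N/\delta$. The formula can err only when $yN(x)<\delta/2$. This has probability at most $L(N)+\delta/2$, because $1\{u<\delta/2\}\le\ell(u)+\delta/2$. The threshold circuit has additional error at most $1/M\le\delta/2$.

(b) By Theorem~\ref{thm:index}(a), some network within budget has risk $e$. Every network within budget has $P_F\le I^3$. It suffices to prove uniform convergence over this class, and we do so directly since the biases are unrestricted.

Let $\varepsilon=1/\lceil10/\delta\rceil$. For each $\theta\in\varepsilon\Z\cap[-1,1]$, let $F_\theta$ be the formula that Theorem~\ref{thm:main} gives for $(N-\theta)/\varepsilon$. Let $\tilde N(x)$ be the largest $\theta$ with $F_\theta(x)=1$, or $-1$ if there is none. Then $\tilde N$ is uniformly within $2\varepsilon$ of $N$ clipped to $[-1,1]$, and clipping does not affect the loss. Counting formulas shows that there are at most $\exp((dI/\delta)^{O(1)})$ possible functions $\tilde N$. By Hoeffding's inequality, with probability at least $1-\delta$ the average training loss of each is within $\varepsilon$ of its risk. The same then holds within $5\varepsilon$ for every network within budget, so a minimizer has risk at most $e+10\varepsilon\le e+\delta$.
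\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
Let $n=n(f)$, and apply Theorem~\ref{thm:learning}(a) with $\delta=1/12$. For every input distribution, some formula of depth $O(\log(nd))$ agrees with $f$ with probability at least $2/3$. By the minimax theorem, there is a random formula of this depth that is right with probability at least $2/3$ at every input. Amplifying as in Step 5 of Theorem~\ref{thm:nested} gives $T(f)=O(\log(nd))$. This proves the lower bound and the claim about $\NC$.

The upper bound and the claim about $\TC$ follow from Theorem~\ref{thm:learning}(b) with $e=0$, $\delta=1/4$ and hidden widths $\max(n,2I)$, using the index bounds noted after \eqref{eq:index}.
\end{proof}

\end{document}
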